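\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\pen{\mathrm{pen}}
\def\penbar{\overline{\mathrm{pen}}}
\def\kbar{\overline{\kappa}}
\def\fhat{\widehat f}
\def\fbar{\overline f}
\def\Zbar{\overline Z}

\begin{document}

\title{A Short Proof of the Oracle Inequality\\ For the Multi-Resolution Group Lasso\\ In High-Dimensional Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-resolution group Lasso of \citet{YZ} estimates a sparse additive regression function without being told its sparsity or smoothness. Their main theorem is an in-sample and out-of-sample oracle inequality for random designs. It rests on a uniform comparison of empirical and population norms, which they derive from Gaussian symmetrization, Dudley's inequality and an entropy estimate of Rudelson and Vershynin. We give a short proof of all five parts of the theorem. The norm comparison is reduced to estimating the squared mean of one bounded random variable, and it needs only Hoeffding's inequality and a union bound. The argument has explicit constants and saves a factor $\log n$ in the sample size condition.
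\end{abstract}

\section{Introduction}

Additive models have been a standard way to avoid the curse of dimensionality since the work of \citet{Stone}. The responses are assumed to satisfy
\begin{equation}\label{AM}
y_i=f^*(x_{i,1},\ldots,x_{i,p})+\varepsilon_i,\qquad f^*(x_1,\ldots,x_p)=\sum_{j=1}^pf^*_j(x_j),\qquad i=1,\ldots,n.
\end{equation}
When $s_0$ of the components are nonzero and each has smoothness $\alpha$, \citet{KY} and \citet{RWY} obtained the squared error rate
\begin{equation}\label{rate}
s_0n^{-2\alpha/(2\alpha+1)}+s_0(\log p)/n.
\end{equation}
Other measures of sparsity were treated by \citet{SS}, \citet{YuanZhou} and \citet{TZ}, with estimators tuned to the function class. \citet{YZ} showed that one estimator, the multi-resolution group Lasso (MR-GL), attains the rates of all these papers. Their main result, Theorem 4 there, does so for random designs under a population compatibility condition.

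The difficult step is a statement about an $n\times d$ matrix $U$ with independent rows and bounded entries. With high probability, one needs
\begin{equation}\label{equiv}
\big|\|Ub\|_n^2-\|Ub\|_{L_2}^2\big|\le c_0\|Ub\|_{L_2}^2
\quad\hbox{whenever}\quad \|b\|_1^2\le s_1\|Ub\|_{L_2}^2,
\end{equation}
for a sample size $n$ that exceeds $s_1/c_0^2$ by logarithmic factors only. This contains the restricted isometry property of subsampled Fourier matrices. Yao and Zhang follow \citet{RV}. They symmetrize with Gaussian multipliers, apply Dudley's inequality, quote the bound of that paper for the entropy integral, and use Gaussian concentration for the tail.

Several other routes to statements like \eqref{equiv} are known. Building on \citet{Bourgain}, \citet{HR} gave an elementary proof for bounded unitary matrices, with $n\asymp s_1(\log s_1)^2\log d$ at fixed $c_0$. Their proof is the closest to ours. It selects a sparse approximation of $b$ at each scale, sorts the rows into level sets, and sets aside the rows where an approximation fails. A doubly indexed family of truncated increments then gives a nearly quadratic dependence on $1/c_0$. \citet{BDJR} extended this bound to general bounded iid rows by generic chaining. For flat unitary matrices, \citet{BIK} removed one more factor $\log s_1$ at fixed $c_0$, which we do not attempt. They encode the level sets by the corrections made in an entropic descent, and count the codes on the symmetric difference of two samples.

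In this paper we prove \eqref{equiv} without selecting any approximation. Let $\|b\|_1=1$, and draw signed coordinate vectors $v_1,v_2,\ldots$ independently with mean $b$. For a fixed row $x$, the numbers $\langle v_l,x\rangle$ are iid and bounded, with mean $\mu=\langle b,x\rangle$. We estimate $\mu^2$ from the first $1,2,4,\ldots$ of them, so that the first estimator is zero and the last is unbiased. The increment that uses $m$ draws is one of at most $(2d)^m$ functions of $x$, and a union bound controls all of these. Adding the bounds and averaging over the draws gives \eqref{equiv}. The telescoping sum is all that remains of chaining. There is no symmetrization or covering estimate, and there are no level sets, exceptional rows or remainder terms.

The ingredients are borrowed. Sampling coordinates is Maurey's method \citep{Pisier}, and its use at several scales is central in \citet{RV}, \citet{Bourgain} and \citet{HR}. Averaging a union bound over such a sample is the device of \citet{SFBL}; \citet{Oliveira} averages in a similar way to transfer restricted eigenvalues. Thresholded estimators of a squared mean appear in \citet{CL}, and telescoping over levels of accuracy is familiar from multilevel Monte Carlo \citep{Giles}. Our contribution is to combine them in a proof of \eqref{equiv}.

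We also shorten the statistical part, keeping the plan of \citet{YZ} and the usual basic inequality for penalized least squares \citep{BvdG,TZ}. One calculation yields both prediction bounds, and the rates follow by summing over components before resolution levels. Besides Hoeffding's inequality we quote two standard tail bounds, \eqref{chernoff} and \eqref{chi}. As in the original proof, these are applied to one block of coefficients at a time.

\medskip\noindent{\bf Notation:} For $w\in\R^n$, $\|w\|_n^2=n^{-1}\sum_iw_i^2$, with inner product $\langle\cdot,\cdot\rangle_n$. A function on $\R^p$ is identified with its vector of values at the design points, and $\|\cdot\|_{L_2}$ is its norm under the average of their distributions. Thus $\|Ub\|_{L_2}^2=b^\top\E[U^\top U/n]\,b$, also for random $b$. We write $x_+=x\vee0$ and set $0^0=0$.

\section{Multi-resolution group Lasso}

\subsection{The block expansion}

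In \eqref{AM} the design points are independent, but need not be identically distributed. The errors are iid $N(0,\sigma^2)$ and independent of the design. Let $\sigma_n=\sigma/\sqrt n$, $\alpha_*>0$, $0<\eps\le1$ and $t=\sqrt{2\log(p/\eps)}\ge1$. Take integers $0\le k_*\le k^*$ with
\[
2^{k_*-1}<t^2\le2^{k_*},\qquad 2^{k^*}\ge n^{1/(2\alpha_*+1)}.
\]
Each component is expanded in a bounded basis,
\[
f_j^*=\sum_{k\ge k_*}\sum_{\ell=1}^{d_k}\beta^*_{j,k,\ell}\,u_{j,k,\ell},\qquad d_k=2^{k_*\vee(k-1)},\qquad\|u_{j,k,\ell}\|_\infty\le L_0,
\]
where $L_0$ is a fixed constant. With $\beta^*_{j,k}=(\beta^*_{j,k,\ell})_{\ell\le d_k}$, the complexity of $f^*$ is measured by
\[
\|f^*_j\|_{a,2}^2=\sum_{k>k_*}2^{2ak}\|\beta^*_{j,k}\|_2^2,\qquad
M_{a,q}^q=\sum_{j=1}^p\|f_j^*\|_{a,2}^q,\qquad
M_q^{q,\rm BR}=\sum_{j=1}^p\|\beta^*_{j,k_*}\|_2^q,
\]
and by $M_{a,\infty}=\max_j\|f^*_j\|_{a,2}$. We assume $M_{\alpha,1}<\infty$ for some $\alpha>1/2$.

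\subsection{The estimator}

The groups are the pairs $g=(j,k)$ with $j\le p$ and $k_*\le k\le k^*$. Let $U_g$ be the $n\times d_k$ matrix with entries $u_{j,k,\ell}(x_{i,j})$. Together these matrices form $U$, which has $d=p2^{k^*}$ columns. Let $\beta^*\in\R^d$ collect the vectors $\beta_g^*$, and let $\fbar$ be the corresponding truncation of $f^*$. For a set $S$ of groups put
\[
\pen_S(b)=\sum_{g\in S}\lam_g\|U_gb_g\|_n,\qquad
\penbar_S(b)=\sum_{g\in S}\lam_g\|U_gb_g\|_{L_2},\qquad
\lam_{j,k}=\sigma_n(2^{k/2}+t).
\]
We omit $S$ when it contains all groups. The MR-GL estimator $\fhat$ is the function with coefficients
\begin{equation}\label{MRGL}
\widehat\beta\in\mathop{\rm arg\,min}_{b\in\R^d}\big\{\|y-Ub\|_n^2/2+A_0\,\pen(b)\big\},
\end{equation}
where $A_0>1$ is fixed.

Let $\nu_->0$ and $\nu_+$ be the smallest and largest eigenvalues among the matrices $\E[U_g^\top U_g/n]$. The choice of $k_*$ gives the first pair of inequalities below, and Cauchy--Schwarz within each group then gives the last:
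\begin{equation}\label{weights}
2\sigma_n^2d_k\le\lam_{j,k}^2\le8\sigma_n^2d_k,\qquad
\|b\|_1\le\frac{\penbar(b)}{\sigma_n\sqrt{2\nu_-}}.
\end{equation}

\section{Theoretical Results for Random Designs}

We first state the comparison of norms and then the oracle inequality. The proofs are in the Appendix.

\subsection{Comparison of the empirical and population norms}

\begin{theorem}\label{th-design}
Let $U$ be any $n\times d$ random matrix with independent rows and entries in $[-L_0,L_0]$. Let $c_0,\eps_1\in(0,1)$, $N=L_0^2s_1\ge2$ and $K=\lceil\log_2N\rceil$. If
\begin{equation}\label{cond1}
n\ge4000\,c_0^{-2}NK\big\{K\log(4d)+\log(1/\eps_1)\big\},
\end{equation}
then \eqref{equiv} holds with probability at least $1-\eps_1$.
\end{theorem}

The theorem comes from the following scalar estimators. Given numbers $Z_1,\ldots,Z_{2^K}$, let $\Zbar_m$ be the average of the first $m$, and let $\Zbar'$ be the average of the second half. Define
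\begin{equation}\label{T}
T_m=\big(\Zbar_m^2-2K/m\big)_+\quad(m=1,2,4,\ldots,2^{K-1}),\qquad T_{2^K}=\Zbar_{2^{K-1}}\Zbar'.
\end{equation}

\begin{lemma}\label{lm}
If $K\ge1$ and the $Z_l$ are iid in $[-1,1]$ with mean $\mu$, then $T_1=0$, $\E T_{2^K}=\mu^2$ and
\[
\sum_{m=2,4,\ldots,2^K}m\,\E(T_m-T_{m/2})^2\le240K\mu^2+600\cdot2^{-K}.
\]
\end{lemma}

The threshold in \eqref{T} is what makes this sum as small as $2^{-K}$ at $\mu=0$.

We return to the additive model. Fix a deterministic set $S$ of groups and $\xi>1$, and put
\[
s=\sum_{(j,k)\in S}d_k,\qquad\|\lam_S\|_2^2=\sum_{g\in S}\lam_g^2,\qquad\xi_0=\xi\sqrt{\frac{1+c_0}{1-c_0}}.
\]
The empirical and population cones are $\mathcal C=\{b:\pen_{S^c}(b)\le\xi\,\pen_S(b)\}$ and $\mathcal C_0=\{b:\penbar_{S^c}(b)\le\xi_0\,\penbar_S(b)\}$. The compatibility coefficients are
\[
\kappa=\inf_{b\in\mathcal C}\frac{\|\lam_S\|_2\|Ub\|_n}{\pen_S(b)},\qquad
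\kbar=\inf_{b\in\mathcal C_0}\frac{\|\lam_S\|_2\|Ub\|_{L_2}}{\penbar_S(b)},
\]
where zero denominators are excluded and $\inf\emptyset=\infty$. Assume $\kbar>0$, and choose
\begin{equation}\label{s1}
s_1\ge\frac{4(1+\xi_0)^2s}{\nu_-\kbar^2}\vee\frac2{L_0^2}.
\end{equation}
The second entry matters only if $S$ is empty: otherwise a vector supported on one group shows that $\kbar^2\le4s$, and $\nu_-\le L_0^2$. Let $\Omega_1$ be the event on which
\begin{itemize}
\item[(a)] $\big|\|Ub\|_n-\|Ub\|_{L_2}\big|\le c_0\|Ub\|_{L_2}$ whenever $\|b\|_1^2\le s_1\|Ub\|_{L_2}^2$;
\item[(b)] $\big|\|U_gb_g\|_n^2-\|U_gb_g\|_{L_2}^2\big|\le c_0\|U_gb_g\|_{L_2}^2$ for all $g$ and $b_g$;
\item[(c)] $\big|\|Ub\|_n-\|Ub\|_{L_2}\big|\le c_0\|Ub\|_{L_2}$ for all $b\in\mathcal C$;
\item[(d)] $\kappa^2\ge\kbar^2(1-c_0)/(1+c_0)$.
\end{itemize}

\begin{corollary}\label{cor}
We have $\P\{\Omega_1^c\}\le2\eps_1$ if \eqref{cond1} holds and
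\begin{equation}\label{cond2}
n\ge\frac{8L_0^2d_{k^*}}{3c_0^2\nu_-}\log(2d/\eps_1).
\end{equation}
\end{corollary}

\subsection{In-sample and out-of-sample error bounds}

Let $\eps_2\in(0,1)$ and $\delta=\|f^*-\fbar\|_{L_2}$. Define $s_2$ by
\begin{align}\label{s2}
\sigma_n^2s_2={}&2\delta^2+4A_0(1+c_0)\nu_+^{1/2}\sum_{g\in S^c}\lam_g\|\beta_g^*\|_2\\
&+\min\bigg\{\frac{L_0^2M_{\alpha,1}^2\log(1/\eps_2)}{(4^{\alpha-1/2}-1)\,n^{2(\alpha+\alpha_*)/(2\alpha_*+1)}},\ \delta^2(1/\eps_2-2)_+\bigg\}.\nonumber
\end{align}
With $\Pi_g$ the orthogonal projection onto the range of $U_g$, let
\[
\Omega_0=\big\{\|\Pi_g\varepsilon\|_n\le\lam_g\ \forall g\big\},\qquad
\Omega_2=\big\{\|f^*-\fbar\|_n^2+4A_0\,\pen_{S^c}(\beta^*)\le\sigma_n^2s_2\big\}.
\]
The next statement is Theorem 4 of \citet{YZ}, with a weaker sample size condition. Remarks \ref{rm1} and \ref{rm2} compare it with the printed version.

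\begin{theorem}\label{th-main}
Let $\xi\ge(A_0+1)/(A_0-1)$ in parts {\rm(i)} and {\rm(iii)}, and let $\xi=(3A_0+1)/(A_0-1)$ in the other parts.

\noindent{\rm(i)} On $\Omega_0\cap\Omega_1\cap\Omega_2$,
\[
\|\fhat-\fbar\|_n^2+\|\fhat-f^*\|_n^2\le\frac{4(A_0+1)^2(1+c_0)\|\lam_S\|_2^2}{(1-c_0)\kbar^2}+2\sigma_n^2s_2.
\]
{\rm(ii)} If $s_1\ge s_2$, then on the same event
\[
\|\fhat-\fbar\|_{L_2}^2+\|\fhat-f^*\|_{L_2}^2\le C_{A_0,\nu_-,c_0}\big(\|\lam_S\|_2^2/\kbar^2+\sigma_n^2s_2\big).
\]
{\rm(iii)} Under \eqref{cond1} and \eqref{cond2},
\[
\P\{\Omega_0^c\}\le\eps/\sqrt{2\log(p/\eps)},\qquad\P\{\Omega_1^c\}\le2\eps_1,\qquad\P\{\Omega_1\setminus\Omega_2\}\le\eps_2.
\]
{\rm(iv)} Let $c_0$ be fixed and $1/\kbar+1/\nu_-=O(1)$. Suppose that
\[
n\gg(s+s_2)\{\log(s+s_2)\}^2\log(np),\qquad n\gg2^{k^*}\log(np).
\]
Then, with probability at least $1-\eps/t-\eps_2-o(1)$,
\[
{\rm Err}:=\|\fhat-f^*\|_{L_2}^2+\|\fhat-f^*\|_n^2\lesssim\sigma^2(s+s_2)/n.
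\]
{\rm(v)} Suppose the conditions of {\rm(iv)} hold with $S=\{g:\|\beta_g^*\|_2\ge\lam_g\}$ and a fixed $\eps_2$. Suppose also that $\nu_+=O(1)$ and $\delta^2\lesssim2^{-2\alpha k^*}M_{\alpha,2}^2$. Fix $q,q_0\in[0,1]$ and $\alpha_0\in[0,\alpha]$ with $\omega=1-q/2-\alpha_0q\ne0$, and put
\[
\rho=\frac{\omega_+}{\omega_++\alpha-1/2},\qquad\gamma=(2-q)(1-\rho)+\rho,\qquad\lam_0=\sigma_nt.
\]
Then, with the same probability,
\begin{equation}\label{rates}
{\rm Err}\lesssim n^{-2\alpha/(2\alpha_*+1)}M_{\alpha,2}^2+\sigma_n^\gamma\big(M_{\alpha_0,q}^q\big)^{1-\rho}M_{\alpha,1}^\rho+\lam_0^{2-q_0}M_{q_0}^{q_0,\rm BR}.
\end{equation}
\end{theorem}

The three inequalities in the original part (v) are special cases of \eqref{rates}.
\begin{itemize}
\item If at most $s_0$ components are nonzero, take $q=q_0=0$. Then $\rho=2/(2\alpha+1)$ and $M_{\alpha,1}\le s_0M_{\alpha,\infty}$, so
\[
{\rm Err}\lesssim s_0n^{-2\alpha/(2\alpha_*+1)}M_{\alpha,\infty}^2+s_0\sigma_n^{4\alpha/(2\alpha+1)}M_{\alpha,\infty}^{2/(2\alpha+1)}+s_0\lam_0^2.
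\]
This gives \eqref{rate} when $\alpha\ge\alpha_*$, $\sigma+M_{\alpha,\infty}=O(1)$ and $\log(1/\eps)=O(\log p)$.
\item If $\alpha_0=\alpha$, then $\gamma=\min\{4\alpha/(2\alpha+1),2-q\}$. The middle term is at most $\sigma_n^\gamma M_{\alpha,q}^{2-\gamma}$, because $M_{\alpha,1}\le M_{\alpha,q}$ and $q(1-\rho)+\rho=2-\gamma$.
\item If $\alpha_0=0$, then $\gamma=2\alpha(2-q)/(2\alpha+1-q)$ and $\rho=\gamma/(2\alpha)$. The middle term is $\sigma_n^\gamma M_{0,q}^{q(1-\rho)}M_{\alpha,1}^\rho$.
\end{itemize}

\begin{remark}\label{rm1}\rm
In place of \eqref{cond1}, Yao and Zhang assume
\begin{equation}\label{theirs}
\frac{4\pi s_1L_0}n\le\eta\le\frac{c_0}{\log(5/\eps_1)},\qquad
\eta=C_0L_0(\log s_1)\sqrt{(s_1/n)(\log n)\log(np)},
\end{equation}
where $C_0$ is a numerical constant and $d\le np$. Rescaling the basis changes neither $\fhat$ nor $N=L_0^2s_1$, so one may normalize $L_0=1$. Then \eqref{theirs} implies \eqref{cond1} with a factor $\log n$ to spare. This is the factor saved in part (iv). Without normalizing, the implication holds whenever $\log N\le3(\log s_1)\sqrt{\log n}$, and hence for every fixed $L_0$ when $s_1\ge2$ and $n$ is large.

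Some such convention is necessary in \eqref{theirs}. Take $\E[U^\top U/n]=I$ and $2n\le s\le3n$, so that $\Omega_1$ is empty. After multiplying the basis by a constant of order $\sqrt n$, one can choose $s_1$ so close to $1$ that $\eta=4\pi s_1L_0/n\to0$.
\end{remark}

\begin{remark}\label{rm2}\rm
We have corrected some misprints, following the original proofs. The loss in \eqref{MRGL} is squared, the norm in $\Omega_0$ is normalized, and the block sizes use $k_*$. The original form of \eqref{cond2} is $nc_0^2\nu_-\ge(4/3)2^{k^*}L_0^2\log(np/\eps)$. There $\eps$ should be $\eps_1$, and $2^{k^*}$ stands for $2d_{k^*}$, which it equals unless $k^*=k_*$. So read, it forces $2d\le np$ for $n\ge5$, and it implies \eqref{cond2}.

The original $\Omega_1$ has a fifth line, which compares $M_{\alpha,q}$ and $M_q^{q,\rm BR}$ with empirical versions. It is not needed for the error bounds. As printed it fails at $q=0$, since only the empirical baseline measure carries weights. With the weights matched and the sums stopped at $k^*$, it is immediate from (b).
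\end{remark}

\section{Appendix}

{\sc Proof of Theorem \ref{th-design}.}
Let $r_1,\ldots,r_n\in[-1,1]^d$ be the rows of $U/L_0$. For a bounded function $\phi$, write $P_n\phi=n^{-1}\sum_i\phi(r_i)$ and $P\phi=\E P_n\phi$. Since $(1-z+z^2/2)(1+z+z^2/2)=1+z^4/4$, every real $z$ satisfies
\[
e^{z-z^2/2}\le(1-z+z^2/2)^{-1}\le1+z+z^2/2.
\]
Put $z=\phi(r_i)$, take expectations, use $1+x\le e^x$ and multiply over $i$. This gives the familiar bound \citep[cf.][]{BT,Catoni}
\begin{equation}\label{mgf}
\E\exp\big\{n(P_n-P)\phi-n(P_n+P)\phi^2/2\big\}\le1.
\end{equation}

For a sequence $v=(v_1,\ldots,v_{2^K})$ in $\{\pm e_1,\ldots,\pm e_d\}$, let $D_m^v(x)$ be the value of $T_m-T_{m/2}$ at $Z_l=\langle v_l,x\rangle$, for $m=2,4,\ldots,2^K$. It depends on $v$ only through $v_1,\ldots,v_m$, so there are at most $(2d)^m$ such functions. Let $\theta=c_0/(2000K)$. Apply \eqref{mgf} and Markov's inequality to each $\phi=\pm\theta mD_m^v$. Outside an event of probability at most $\sum_m2(2d)^m(4d)^{-m}\eps_1\le\eps_1$, we obtain
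\begin{equation}\label{union}
\big|(P_n-P)D_m^v\big|\le\frac{\theta m}2(P_n+P)(D_m^v)^2+\frac{\log(4d)+m^{-1}\log(1/\eps_1)}{\theta n}\qquad\hbox{for all }m,v.
\end{equation}

Fix a sample satisfying \eqref{union}, and a vector $b\ne0$ with $\|b\|_1^2\le s_1\|Ub\|_{L_2}^2$. Scale it so that $\|b\|_1=1$, and put
\[
\mu(x)=\langle b,x\rangle,\qquad a=P\mu^2\ge1/N\ge2^{-K},\qquad\Delta=|(P_n-P)\mu^2|.
\]
We must show that $\Delta\le c_0a$. Draw the $v_l$ independently, with $v_l={\rm sgn}(b_j)e_j$ with probability $|b_j|$. By Lemma \ref{lm}, for every $x\in[-1,1]^d$,
\[
\sum_m\E_vD_m^v(x)=\mu^2(x),\qquad\sum_mm\,\E_vD_m^v(x)^2\le240K\mu^2(x)+600a.
\]
Sum \eqref{union} over $m$ and average over $v$. As $(P_n+P)\mu^2\le2a+\Delta$,
\[
\Delta\le120K\theta(2a+\Delta)+600\theta a+\frac{K\log(4d)+\log(1/\eps_1)}{\theta n}.
\]
By \eqref{cond1}, the last term is at most $c_0/(2N)\le c_0a/2$. Hence $\Delta\le0.06\Delta+0.92c_0a$, and so $\Delta\le c_0a$. \hfill$\square$

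\medskip\noindent{\sc Proof of Lemma \ref{lm}.}
We have $T_1=0$ since $Z_1^2\le2K$, and $\E T_{2^K}=\mu^2$ by independence. For $m<2^K$, put $W=\Zbar_m-\mu$ and $\tau=2K/m$. Then $T_m-\mu^2=\max(2\mu W+W^2-\tau,-\mu^2)$, so
\[
|T_m-\mu^2|\le2|\mu W|+(W^2-\tau)_++\min(\mu^2,\tau).
\]
Here $\E W^2\le1/m$. The inequality $\P\{W^2>x\}\le2e^{-mx/2}$ of \citet{Hoeffding} gives
\[
\E(W^2-\tau)_+^2\le\int_0^\infty4x\,e^{-m(\tau+x)/2}\,dx=16e^{-K}/m^2.
\]
Therefore
\[
m\,\E(T_m-\mu^2)^2\le12\mu^2+48e^{-K}/m+3\min(m\mu^4,4K^2/m).
\]
Over dyadic $m$, the minima form two geometric series with ratio $1/2$ and largest terms at most $2K\mu^2$. Their sum is thus at most $8K\mu^2$. For $m=2^K$, the two factors of $T_m$ have a common variance $w\le2/m$, so
\[
m\,\E(T_m-\mu^2)^2=m(2\mu^2w+w^2)\le4\mu^2+4\cdot2^{-K}.
\]
In total, $\sum_{m=1,2,4,\ldots,2^K}m\,\E(T_m-\mu^2)^2\le40K\mu^2+100\cdot2^{-K}$. The sum in the lemma is at most six times this, because $(T_m-T_{m/2})^2\le2(T_m-\mu^2)^2+2(T_{m/2}-\mu^2)^2$. \hfill$\square$

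\medskip\noindent{\sc Proof of Corollary \ref{cor}.}
We use the matrix Chernoff bound \citep[Theorem 1.1]{Tropp} in the following form. If $Y_i$ are independent positive semidefinite $r\times r$ matrices with spectral norms at most $B$ and $\sum_i\E Y_i=I$, then
\begin{equation}\label{chernoff}
\P\Big\{\Big\|\sum_iY_i-I\Big\|>c_0\Big\}\le2r\exp\{-3c_0^2/(8B)\},\qquad0<c_0<1.
\end{equation}
Apply it to the outer products of the rows of $U_g(\E[U_g^\top U_g])^{-1/2}$, with $B=L_0^2d_{k^*}/(n\nu_-)$, and sum over $g$. By \eqref{cond2}, property (b) fails with probability at most $\eps_1$. By Theorem \ref{th-design}, the same is true of \eqref{equiv}.

Suppose both hold. Then (a) follows from \eqref{equiv}. By (b), $\mathcal C\subseteq\mathcal C_0$ and $\pen_S\le\sqrt{1+c_0}\,\penbar_S$. For $b\in\mathcal C_0$, \eqref{weights} and \eqref{s1} give
\[
\|b\|_1\le\frac{(1+\xi_0)\penbar_S(b)}{\sigma_n\sqrt{2\nu_-}}\le\frac{(1+\xi_0)\sqrt{8s}}{\sqrt{2\nu_-}\,\kbar}\|Ub\|_{L_2}\le\sqrt{s_1}\,\|Ub\|_{L_2}.
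\]
Thus \eqref{equiv} applies throughout $\mathcal C$, which gives (c) and (d). \hfill$\square$

\medskip\noindent{\sc Proof of Theorem \ref{th-main}.}
(i) Put $h=\widehat\beta-\beta^*$ and $\mathcal E=\|\fhat-\fbar\|_n^2+\|\fhat-f^*\|_n^2$. The first-order condition for \eqref{MRGL} in the direction of $\beta^*$ gives
\[
\tfrac12\big(\mathcal E-\|f^*-\fbar\|_n^2\big)=\langle\fhat-f^*,Uh\rangle_n\le\langle\varepsilon,Uh\rangle_n+A_0\big\{\pen(\beta^*)-\pen(\widehat\beta)\big\}.
\]
On $\Omega_0$ we have $\langle\varepsilon,Uh\rangle_n\le\pen(h)$. By the triangle inequality, the difference in braces is at most $\pen_S(h)-\pen_{S^c}(h)+2\,\pen_{S^c}(\beta^*)$. On $\Omega_2$ it follows that
\[
\mathcal E+2(A_0-1)\pen_{S^c}(h)\le\sigma_n^2s_2+2(A_0+1)\pen_S(h).
\]
Whether or not $h\in\mathcal C$, the definition of $\kappa$ gives
\begin{equation}\label{compat}
\pen_S(h)\le\pen_{S^c}(h)/\xi+\|\lam_S\|_2\sqrt{\mathcal E}/\kappa.
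\end{equation}
Substitute this and use $2x\sqrt{\mathcal E}\le2x^2+\mathcal E/2$. With $\vartheta=A_0-1-(A_0+1)/\xi\ge0$, we get
\begin{equation}\label{basic}
\mathcal E+4\vartheta\,\pen_{S^c}(h)\le4(A_0+1)^2\|\lam_S\|_2^2/\kappa^2+2\sigma_n^2s_2.
\end{equation}
Part (i) now follows from (d).

(ii) Let $R=\|\lam_S\|_2^2/\kbar^2+\sigma_n^2s_2$, and let $C$ denote constants depending only on $(A_0,\nu_-,c_0)$. Now $\vartheta>0$, so \eqref{compat}, \eqref{basic} and (d) give $\mathcal E+\pen(h)\le CR$. By (b) and \eqref{weights}, $\|h\|_1\le CR/\sigma_n$. By \eqref{weights}, \eqref{s1} and $s_2\le s_1$, we also have $R\le(1+\nu_-)\sigma_n^2s_1$. Hence (a) yields
\[
\|\fhat-\fbar\|_{L_2}^2=\|Uh\|_{L_2}^2\le\max\bigg\{\frac{\|Uh\|_n^2}{(1-c_0)^2},\frac{\|h\|_1^2}{s_1}\bigg\}\le CR.
\]
Finally, $\|\fhat-f^*\|_{L_2}^2\le2\|Uh\|_{L_2}^2+2\delta^2$, and $2\delta^2\le R$.

(iii) The bound for $\Omega_1$ is Corollary \ref{cor}. For $\Omega_0$ we follow Yao and Zhang and use the Gaussian tail bound \citep{Borell,Kwapien}
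\begin{equation}\label{chi}
\P\{\chi_r>\sqrt r+x\}\le\P\{N(0,1)>x\}\le\frac{e^{-x^2/2}}{x\sqrt{2\pi}},\qquad x>0.
\end{equation}
Given the design, $\|\Pi_{j,k}\varepsilon\|_n/\sigma_n$ is a $\chi_r$ variable with $r\le d_k$. The difference $\lam_{j,k}/\sigma_n-\sqrt{d_k}$ equals $t$ for $k=k_*$, and equals $t+a_k$ for $k>k_*$, where $a_k=2^{k/2}-2^{(k-1)/2}$. For $a>0$, the function $te^{-at}/(t+a)$ decreases in $t\ge1$. Since $pe^{-t^2/2}=\eps$,
\[
\P\{\Omega_0^c\}\le\frac{\eps}{t\sqrt{2\pi}}\bigg(1+\sum_{k\ge1}\frac{e^{-a_k-a_k^2/2}}{1+a_k}\bigg)\le\frac\eps t.
\]
Indeed, the first three terms of the series are below $0.43$, $0.30$ and $0.17$, and each later term is less than half the preceding one.

We turn to $\Omega_2$. By (b), $4A_0\,\pen_{S^c}(\beta^*)$ is at most the second term of \eqref{s2}. It remains to bound $\|f^*-\fbar\|_n^2$, which has mean $\delta^2$. By Cauchy--Schwarz,
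\[
\|f^*-\fbar\|_\infty^2\le\bigg(L_0\sum_{j=1}^p\sum_{k>k^*}2^{k/2}\|\beta^*_{j,k}\|_2\bigg)^2\le V:=\frac{L_0^2M_{\alpha,1}^2}{(4^{\alpha-1/2}-1)\,n^{(2\alpha-1)/(2\alpha_*+1)}}.
\]
We may assume $V>0$. As $e^z\le1+2z$ on $[0,1]$, independence gives $\E\exp(n\|f^*-\fbar\|_n^2/V)\le\exp(2n\delta^2/V)$. By Markov's inequality, $\|f^*-\fbar\|_n^2$ exceeds each of the two numbers
\[
2\delta^2+(V/n)\log(1/\eps_2),\qquad\delta^2/\eps_2
\]
with probability at most $\eps_2$. Both are deterministic, and the smaller is at most the sum of the first and third terms of \eqref{s2}. Thus $\P\{\Omega_1\setminus\Omega_2\}\le\eps_2$.

(iv) Take $\eps_1=1/(np)$ and the least $s_1\ge s_2$ satisfying \eqref{s1}. Then $s_1\lesssim1+s+s_2$, and the two growth conditions imply \eqref{cond1} and \eqref{cond2} for large $n$. Apply (i)--(iii) with $\|\lam_S\|_2^2\le8\sigma_n^2s$.

(v) Let $Q_k=\sum_{j=1}^p\lam_{j,k}\min(\lam_{j,k},\|\beta^*_{j,k}\|_2)$. By (iv), \eqref{weights}, \eqref{s2} and the choice of $S$,
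\[
{\rm Err}\lesssim\sigma_n^2(s+s_2)\lesssim\delta^2/\eps_2+\sum_{k=k_*}^{k^*}Q_k.
\]
The term $\delta^2/\eps_2$ gives the first term of \eqref{rates}. For the others we use $\lam\min(\lam,x)\le\lam^{2-r}x^r$, which holds for $0\le r\le1$. Since $\lam_{j,k_*}\le3\lam_0$, the choice $r=q_0$ gives $Q_{k_*}\le9\lam_0^{2-q_0}M_{q_0}^{q_0,\rm BR}$.

For $k>k_*$ we have $\lam_{j,k}\le2\sigma_n2^{k/2}$ and $\|\beta^*_{j,k}\|_2\le2^{-ak}\|f_j^*\|_{a,2}$. Taking $(a,r)=(\alpha_0,q)$ and $(a,r)=(\alpha,1)$, we find
\[
Q_k\le4\min\big\{F2^{\omega k},\,G2^{-(\alpha-1/2)k}\big\},\qquad F=\sigma_n^{2-q}M_{\alpha_0,q}^q,\quad G=\sigma_nM_{\alpha,1}.
\]
If $\omega<0$, then $\rho=0$ and the first bound sums to $O(F)$. If $\omega>0$, the two bounds cross at the value $F^{1-\rho}G^\rho$, and their minimum decays geometrically on both sides of the crossing. In either case $\sum_{k>k_*}Q_k\lesssim F^{1-\rho}G^\rho$, which is the middle term of \eqref{rates}. \hfill$\square$

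\end{document}
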